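# Global Convergence of Predictive Coding Networks and the Critical Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) compute their output by gradient descent on an energy, with a constant step size. Frieder and Lukasiewicz proved that this iteration converges if the activation is $C^2$ and both the weights and the initialization are sufficiently small. We remove both smallness assumptions and allow non-smooth activations. If the derivative of the activation has bounded variation, as it does for ReLU, tanh and GELU, then every PCN converges exponentially, for every input and every initialization, once the step size is below an explicit threshold that does not depend on the width. For depth $L$ and weight norm $\rho>1$, step sizes of order $\rho^{-L}$ suffice. This order is correct: we construct ReLU PCNs of width six that have periodic orbits at step sizes of order $L^{10}\rho^{-L}$, and of order $\rho^{-L}$ if skip connections are allowed.

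## 1. Introduction

Predictive coding networks (PCNs) originate in models of the visual cortex (Rao & Ballard, 1999) and are studied in machine learning as a local alternative to backpropagation (Whittington & Bogacz, 2017). Even with fixed weights, a PCN obtains its output as the limit of an iteration. This is called the *prediction stage*, and our question is when the limit exists.

Frieder & Lukasiewicz (2022) cast this stage as a discrete dynamical system and showed that its only fixed point is the forward pass of the corresponding feedforward network. Their main convergence result (Theorems 3.1 and C.7 there) treats $C^2$ activations and step sizes in $(0,1)$. For each input, it gives convergence for weights and initializations in unspecified neighborhoods of zero. They leave quantitative guarantees open.

Later work has mainly concerned continuous-time or linearized dynamics. Mali et al. (2024) use the energy as a Lyapunov function, under smoothness assumptions that exclude ReLU. Innocenti et al. (2025) and Forasassi et al. (2026) study the conditioning of linear and linearized inference. Closest to our setting, Gonzalez et al. (2025) prove a Polyak–Łojasiewicz inequality for the same sum of squared residuals, in the context of state space models. By the argument of Polyak (1963), this gives exponential convergence when the step size is below the inverse Lipschitz constant of the gradient.

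That argument does not give one step size for the whole phase space. The Hessian of the energy contains products of $f''$ with prediction errors, so it is unbounded in general, and for ReLU the gradient is discontinuous. For non-smooth functions, general results on constant step sizes concern staying near a minimum (Josz & Lai, 2022a), and even this can fail (Josz & Lai, 2022b).

In this paper, we:

- prove global exponential convergence for arbitrary weights, with an explicit step size that is independent of the input, the initialization and the width (Theorem 3.1);
- construct periodic orbits in narrow ReLU PCNs at step sizes that are exponentially small in the depth (Theorem 4.1);
- deduce the worst-case critical step size, up to a constant factor with skip connections and up to a polynomial factor without them (Corollary 4.2).

The proofs adapt three familiar ideas. Adding a small corrector to a Lyapunov function is standard in stochastic approximation (Kushner & Yin, 2003). Discarding the set where a maximal function is large comes from Lipschitz truncation (Acerbi & Fusco, 1984); see also Crippa & De Lellis (2008). Turning an oscillation into a steady force is the ratchet effect (Magnasco, 1993).

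Sections 2 to 4 state the results and explain them informally. The complete proofs are in the appendices.

## 2. Dynamical Systems Perspective

We begin with the three-node example of Frieder & Lukasiewicz (2022). It has an input $s$, a hidden node $v$, an output node $w$, weights $\alpha,\beta$, and the energy
$$F(v,w)=\tfrac12(v-\alpha f(s))^2+\tfrac12(w-\beta f(v))^2. \tag{1}$$
The PCN runs gradient descent on $(v,w)$.

In general, let $x\in\mathbb R^N$ collect the non-input nodes. They are arranged in layers $1,\dots,L$, which we number from input to output. The weight $W_{ij}$ vanishes unless node $j$ lies in an earlier layer than node $i$. A vector $b\in\mathbb R^N$ contains the contribution of the input and any biases. The *errors* and the *energy* are
$$\varepsilon(x):=x-Wf(x)-b,\qquad F(x):=\tfrac12|\varepsilon(x)|^2 .$$
With $D(x):=\operatorname{diag}(f'(x_i))$ and a step size $\gamma>0$, the PCN iterates the *PCN map*:
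$$x_{t+1}=\Psi(x_t):=x_t-\gamma\,(I-D(x_t)W^\top)\,\varepsilon(x_t). \tag{2}$$
Its unique fixed point is the forward pass $x^\star$, defined by $\varepsilon(x^\star)=0$.

We call the PCN *layered* if only consecutive layers are connected and $b$ is supported on the first layer, where it equals a weight matrix applied to $f(s)$. This is the model of Frieder & Lukasiewicz (2022). In that case, $\|W\|$ is the largest spectral norm of a weight matrix between two non-input layers.

**Definition 2.1 (Regular activations).** An activation is *$V$-regular* if $f(x)=f(0)+\int_0^x f'$, where $f':\mathbb R\to[-1,1]$ is defined everywhere and has total variation at most $V$. This function $f'$ is the one used in (2).

ReLU is $1$-regular for every convention $f'(0)\in[0,1]$. Softplus is $1$-regular and tanh is $2$-regular. The bound $|f'|\le1$ is only a normalization, since a constant factor can be moved from $f$ to $W$. Thus GELU and SiLU are covered as well.

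Let $\mathcal D$ be the set of diagonal matrices with entries in $[\inf f',\sup f']$. We define the *gain* of the PCN as
$$\kappa:=\max_{D\in\mathcal D}\|(I-WD)^{-1}\|.$$
Since $(WD)^L=0$, a bound $\|W\|\le\rho$ implies, as in Gonzalez et al. (2025),
$$1\le\kappa\le1+\rho+\dots+\rho^{L-1}. \tag{3}$$

## 3. Phase Space Analysis and Convergence for Prediction

The main obstacle is already visible in (1). Take $f=\mathrm{ReLU}$, $\alpha f(s)=2$ and $\beta=4$, and start at $(v,-1)$ with $v>0$. As $v\downarrow0$, the energy tends to $\frac52$. The next iterate tends to $(-2\gamma,-1+\gamma)$, whose energy is $\frac52+3\gamma+\frac52\gamma^2$. Hence *no step size makes the energy a Lyapunov function*. Smoothing the kink does not help, because the same behavior reappears for large inputs and initializations.

Nevertheless, the following holds.

**Theorem 3.1 (Global prediction-stage convergence).** *Let $f$ be $V$-regular, let $\|W\|\le\rho$, and let*
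$$0<\gamma\le\frac{1}{8(1+\rho)^2\,(1+128\,V\rho\kappa)}. \tag{4}$$
*Then, for every $b$, every initialization $x_0$ and every $t\ge0$,*
$$F(x_t)\le\tfrac32\,e^{-\gamma t/(10\kappa^2)}F(x_0),\qquad |x_t-x^\star|^2\le2\kappa^2F(x_t).$$

In example (1), we may take $\rho=|\beta|$ and $\kappa\le1+|\beta|$. A single step size, depending only on $\beta$ and $V$, thus works for all $\alpha$, all inputs and all initializations.

The exponent in the rate is optimal up to an absolute constant. Indeed, for the identity activation there are orbits with $F(x_t)=(1-\gamma/\kappa^2)^{2t}F(x_0)$.

The proof is in Appendix B, and its idea is as follows. Node $i$ receives the feedback $c_i=(W^\top\varepsilon)_i$. It can overshoot only where $f'$ varies faster than about $1/(\gamma|c_i|)$, and the maximal inequality shows that this set has length $O(V\gamma|c_i|)$. We subtract from $F$ the work done on this set. The corrected energy is within two percent of $F$, and it decreases over every block of about $1/(8\gamma(1+\rho)^2)$ steps.

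For activations that are only locally regular, which includes every $C^2$ function, we obtain convergence for arbitrary weights from any bounded set of initializations (Corollary B.5).

**Remark 3.2 (Small weights).** The constants in (4) are not optimized, and for small weights an elementary argument allows larger steps. We have $\varepsilon(\Psi(x))=[I-\gamma(I-W\bar D)(I-D(x)W^\top)]\,\varepsilon(x)$ for some $\bar D\in\mathcal D$. If $\rho<\sqrt2-1$ and $\gamma\le1$, the matrix in brackets has norm at most $1-\gamma(1-2\rho-\rho^2)<1$.

## 4. Non-Convergence

For a $C^2$ activation with $|f'|\le 1$, the Jacobian of $\Psi$ at $x^\star$ is $I-\gamma(I-WD)^\top(I-WD)$ with $D=D(x^\star)$. So the fixed point is locally asymptotically stable whenever $\gamma\le(1+\rho)^{-2}$, at any depth. One might therefore suspect that the factor $\kappa$ in (4) is an artifact of the proof. The next theorem shows that it is needed.

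**Theorem 4.1 (Periodic orbits at exponentially small step sizes).** *For every $\rho>1$ there is a constant $C_\rho$ with the following property. Whenever*
$$C_\rho L^{10}\rho^{-L}\le\gamma\le(1+\rho)^{-2},$$
*there are a layered ReLU PCN of depth $L$ and an input such that:*

- *every layer has at most six nodes, and every weight matrix has norm at most $\rho$;*
- *$\Psi$ has a periodic orbit along which the output layer is not constant and no node takes the value $0$.*

*If skip connections are allowed, still with $\|W\|\le\rho$, the same holds without the factor $L^{10}$.*

The orbit avoids the kink, so the convention for $f'(0)$ is irrelevant. After multiplying the input and the orbit by a large number, the example works for every activation that equals ReLU outside a bounded interval. This includes $1$-regular $C^\infty$ activations, for which the periodic orbit coexists with an asymptotically stable fixed point. The mechanism therefore differs from that in the example of Frieder & Lukasiewicz (2022), which has $\gamma=1.2$ and an unstable fixed point.

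The construction, given in Appendix C, is a feedback loop. An early ReLU node drifts slowly up to its kink, crosses it, and is thrown back by a large feedback error. A chain of unit weights carries the resulting oscillation to the last layers, with only polynomial loss. There, another ReLU node rectifies it into an error with non-zero mean. A chain of weights $\rho$ carries this mean back and amplifies it by about $\rho^L$, which supplies the large feedback error. The throw is proportional to $\gamma$, so the loop closes once $\gamma\rho^L$ exceeds the losses.

Let $\gamma^\star(L,\rho)$ be the supremum of all $\Gamma$ such that every layered ReLU PCN of depth $L$ with $\|W\|\le\rho$ converges for all inputs, all initializations and all $\gamma\in(0,\Gamma]$. Define $\gamma^\star_{\rm skip}(L,\rho)$ in the same way, with skip connections allowed.

**Corollary 4.2 (The critical step size).** *For $\rho>1$, there are constants $c_\rho,C_\rho>0$ such that, for all sufficiently large $L$,*
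$$c_\rho\,\rho^{-L}\le\gamma^\star(L,\rho)\le C_\rho L^{10}\rho^{-L},\qquad c_\rho\,\rho^{-L}\le\gamma^\star_{\rm skip}(L,\rho)\le C_\rho\,\rho^{-L}.$$
*For $\rho<1$, both quantities are bounded below by a positive constant independent of $L$.*

*Proof.* The lower bounds follow from (3) and Theorem 3.1, and the upper bounds from Theorem 4.1. □

## 5. Conclusion

Convergence in the prediction stage needs neither small weights, nor small initializations, nor a smooth activation. For a fixed weight norm, a step size inversely proportional to the gain is sufficient, and in the worst case it is necessary. The linearization at the fixed point does not reveal this restriction.

We have not determined the correct power of $L$ for layered networks. Our counterexample uses designed weights, so random or trained networks may tolerate larger steps. We also make no claim about the training stage, where the output is clamped and the errors need not vanish at equilibrium.

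# Appendices

## A. Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. Matrices carry the spectral norm, and $\mathbf 1_u$ is the unit vector of a node $u$.

For a $P$-periodic sequence $g=(g_t)_{t\in\mathbb Z}$ of numbers or vectors, $\langle g\rangle$ is its mean, and
$$\tilde g:=g-\langle g\rangle,\qquad\|g\|:=\max_t|g_t|,\qquad(\partial g)_t:=(g_{t+1}-g_t)/\gamma .$$
In this notation, (2) reads $\partial x=-\varepsilon+DW^\top\varepsilon$. We put
$$\omega:=2\pi/P,\qquad\nu:=\omega/\gamma .$$
The operator $\partial$ multiplies $e^{ik\omega t}$ by $s_k:=(e^{ik\omega}-1)/\gamma$, and $2k\nu/\pi\le|s_k|\le k\nu$ for $0\le k\le P/2$.

For $\gamma<1$, the operator $S:=(1+\partial)^{-1}$ is given by $(Sg)_t=\gamma\sum_{k\ge0}(1-\gamma)^kg_{t-1-k}$. Hence
$$\|Sg\|\le\|g\|,\qquad\partial S=S\partial=1-S,\qquad\|\partial Sg\|\le2\|g\|.$$

In Appendix C, the letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$.

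## B. General Phase Space Analysis and Convergence for Prediction

Assume the hypotheses of Theorem 3.1. Put $\Lambda:=1+\rho$ and $\delta:=8V\gamma\rho\Lambda$. Condition (4) gives
$$\gamma\Lambda^2\le\tfrac18,\qquad\delta\le\delta\kappa\Lambda\le\tfrac1{128}. \tag{5}$$

The map $\varepsilon$ is a bijection of $\mathbb R^N$, because $\varepsilon(x)=e$ can be solved layer by layer. Taking difference quotients of $f$, we have $\varepsilon(x)-\varepsilon(x')=(I-WD)(x-x')$ for some $D\in\mathcal D$. Therefore
$$\kappa^{-1}|x-x'|\le|\varepsilon(x)-\varepsilon(x')|\le\Lambda|x-x'|. \tag{6}$$
With $x'=x^\star$, this proves the second inequality of the theorem.

**Definition B.1 (Corrected energy).** Let $M$ be the maximal function from Theorem D.1, which is finite almost everywhere. Let $\psi(r):=\min\{1,\max\{0,4r-1\}\}$. For $c\in\mathbb R$, define almost everywhere
$$\chi_c(\xi):=\psi\big(\gamma|c|M(\xi)\big).$$
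For $x,e\in\mathbb R^N$, write $c_i:=(W^\top e)_i$ and set
$$Q(x,e):=\sum_i\int_0^{x_i}\chi_{c_i}(\xi)\,\big(e_i-c_if'(\xi)\big)\,d\xi,\qquad E(x):=F(x)-Q(x,\varepsilon(x)).$$

**Proposition B.2 (Size of the corrector).** *For $c\in\mathbb R$ we have $\int_{\mathbb R}\chi_c\le8V\gamma|c|$. For $x,e,e'\in\mathbb R^N$ we have*
$$|Q(x,e)|\le\delta|e|^2,\qquad|Q(x,e)-Q(x,e')|\le\delta\,(2|e|+|e'|)\,|e-e'|.$$
*In particular, $\frac{63}{64}F\le E\le\frac{65}{64}F$.*

*Proof.* For $r>0$, the set $\{\gamma rM>1/4\}$ has measure at most $8V\gamma r$ by Theorem D.1. This gives the bound on $\int\chi_c$.

The derivative of $r\mapsto\psi(\gamma rM(\xi))$ equals $4\gamma M(\xi)\le2/r$ where $1/4<\gamma rM(\xi)<1/2$, and it vanishes for almost all other $r$. Integrating first in $\xi$ and then in $r$ gives $\int|\chi_c-\chi_{c'}|\le16V\gamma|c-c'|$.

Since $|f'|\le1$, we obtain, with $c_i':=(W^\top e')_i$,
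$$|Q(x,e)|\le8V\gamma\sum_i|c_i|(|e_i|+|c_i|),$$
$$|Q(x,e)-Q(x,e')|\le8V\gamma\sum_i\Big[2|c_i-c_i'|(|e_i|+|c_i|)+|c_i'|\big(|e_i-e_i'|+|c_i-c_i'|\big)\Big].$$
The claims follow from the Cauchy–Schwarz inequality, $\|W\|\le\rho$ and (5). □

**Proposition B.3 (One step of one node).** *Let $x,e,c,r\in\mathbb R$. Put $x^+:=x-\gamma(e-cf'(x)+r)$ and $y:=\int_x^{x^+}(1-\chi_c)\,d\xi$. Then*
$$\int_x^{x^+}(1-\chi_c)\,(e-cf')\,d\xi\le-\frac{y^2}{4\gamma}+\gamma r^2 .$$

*Proof.* Let $\Delta:=x^+-x$, so that $y\Delta\ge0$ and $|y|\le|\Delta|$. We have
$$e-cf'(\xi)=-\Delta/\gamma-r+c\,(f'(x)-f'(\xi)).$$
Suppose that $\xi$ lies between $x$ and $x^+$ and that $\chi_c(\xi)<1$. Then $\gamma|c|M(\xi)<1/2$, so by Theorem D.1 the last term has modulus at most $|\Delta|/(2\gamma)$. The integral is therefore at most
$$-\frac{|\Delta||y|}{2\gamma}+|r||y|\le-\frac{y^2}{2\gamma}+\frac{y^2}{4\gamma}+\gamma r^2. \qquad\square$$

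Let $T:=\lfloor1/(8\gamma\Lambda^2)\rfloor$ and $\tau:=\gamma T$. By (5), we have $T\ge1$ and $\frac1{16}\le\tau\Lambda^2\le\frac18$.

**Proposition B.4 (Descent over a block).** *Every orbit satisfies*
$$E(x_T)\le e^{-\tau/(10\kappa^2)}E(x_0),\qquad F(x_t)\le(8/7)^2F(x_0)\quad(0\le t\le T).$$

*Proof.* Put $e:=\varepsilon(x_0)$, $e':=\varepsilon(x_T)$, $c:=W^\top e$ and $R:=\max_{0\le t\le T}|x_t-x_0|$. For $0\le t<T$, write
$$x_{t+1}-x_t=-\gamma\,(e-D(x_t)c+r_t),\qquad r_t:=(I-D(x_t)W^\top)(\varepsilon(x_t)-e). \tag{7}$$
By (6), $|r_t|\le\Lambda^2R\le R/(8\tau)$.

*Step 1: the displacement.* Summing (7) gives $R\le\tau\Lambda|e|+R/8$, and hence $\Lambda R\le|e|/7$. So $|\varepsilon(x_t)|\le\frac87|e|$ for $t\le T$, which is the second claim.

The average $\bar D$ of $D(x_0),\dots,D(x_{T-1})$ lies in $\mathcal D$, and
$$x_T-x_0=-\tau(I-\bar DW^\top)e-\gamma\sum_tr_t .$$
Thus $R\ge\tau|e|/\kappa-R/8$, that is,
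$$|e|\le\frac{9\kappa R}{8\tau}. \tag{8}$$

*Step 2: the work outside the cut-off.* Let $y_{t,i}:=\int_{x_{t,i}}^{x_{t+1,i}}(1-\chi_{c_i})\,d\xi$. The vector $c$ is fixed during the block, so these integrals telescope. By Proposition B.2, (8) and (5), for all $t\le T$,
$$\Big|x_t-x_0-\sum_{t'<t}y_{t'}\Big|\le8V\gamma|c|\le\frac{\delta|e|}{\Lambda}\le\frac98\cdot\frac{\delta\kappa\Lambda}{\tau\Lambda^2}\,R\le\frac9{64}R .$$
Choose $t$ with $|x_t-x_0|=R$. The Cauchy–Schwarz inequality then gives
$$T\sum_{t'<T}|y_{t'}|^2\ge\Big(\frac{55}{64}\Big)^2R^2\ge\frac{23}{32}R^2 .$$
Now apply Proposition B.3 to every coordinate and every step of (7), and sum:
$$\Sigma:=\sum_i\int_{x_{0,i}}^{x_{T,i}}(1-\chi_{c_i})(e_i-c_if')\,d\xi\le\Big(-\frac{23}{128}+\frac2{128}\Big)\frac{R^2}{\tau}.$$

*Step 3: the energy balance.* By the definitions of $\varepsilon$ and $Q$,
$$e^\top(e'-e)=\sum_i\int_{x_{0,i}}^{x_{T,i}}(e_i-c_if')\,d\xi=\Sigma+Q(x_T,e)-Q(x_0,e).$$
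Since $F(x_T)-F(x_0)=e^\top(e'-e)+\frac12|e'-e|^2$, it follows that
$$E(x_T)-E(x_0)=\Sigma+\tfrac12|e'-e|^2+\big[Q(x_T,e)-Q(x_T,e')\big].$$
The second term is at most $\Lambda^2R^2/2\le\frac8{128}R^2/\tau$. By Proposition B.2, (8) and (5), the bracket is at most $\frac{22}7\delta|e|\Lambda R\le\frac4{128}R^2/\tau$. Using (8) again, together with $|e|^2\ge\frac{128}{65}E(x_0)$, we conclude that
$$E(x_T)-E(x_0)\le-\frac9{128}\frac{R^2}\tau\le-\frac{\tau|e|^2}{18\kappa^2}\le-\frac{\tau}{10\kappa^2}E(x_0). \qquad\square$$

*Proof of Theorem 3.1.* Let $k:=\lfloor t/T\rfloor$, so that $k\tau\ge\gamma t-\frac18$. Applying Proposition B.4 to consecutive blocks, and comparing $E$ with $F$ by Proposition B.2, gives
$$F(x_t)\le\Big(\frac87\Big)^2\frac{65}{63}\,e^{1/80}\,e^{-\gamma t/(10\kappa^2)}F(x_0).$$
The numerical factor is less than $3/2$. □

**Corollary B.5 (Locally regular activations).** *Let $f$ be an indefinite integral of a function $f'$ of locally bounded variation. For all $W$ and $b$, and every bounded set of initializations, there is a $\gamma_0>0$ such that all orbits from this set converge exponentially to $x^\star$ whenever $\gamma\le\gamma_0$.*

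*Proof.* Suppose $F\le F_0$ on the given set. Solving layer by layer shows that $\Omega:=\{F\le2F_0\}$ lies in some cube $(-r,r)^N$. Let $\hat f$ agree with $f$ on $[-r,r]$ and be affine outside, with slopes $f'(\pm r)$. Let $\hat\varepsilon$ and $\hat F$ be the associated errors and energy.

If $\hat F(x)\le2F_0$, then $x':=\varepsilon^{-1}(\hat\varepsilon(x))$ lies in $\Omega$. Hence $\hat\varepsilon(x')=\varepsilon(x')=\hat\varepsilon(x)$, and so $x=x'\in\Omega$. After normalizing the slopes, Theorem 3.1 applies to $\hat f$. It shows that the orbits converge and stay in $\Omega$, where the two PCN maps agree. □

## C. The General Non-Convergence Construction

Fix $\rho>1$ and $\gamma\le(1+\rho)^{-2}$, so that $\gamma<1/4$. We first allow *linear nodes*, whose activation is the identity, and remove them at the end.

**Proposition C.1 (Periodic response).** *Let $H$ be symmetric with spectrum in $(0,1/\gamma]$, and let $G$ be $P$-periodic. Then $(\partial+H)X=G$ has a unique $P$-periodic solution, and $\|\tilde X\|\le4\pi\|G\|/\nu$.*

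*Proof.* For an eigenvalue $\lambda$ we have $\gamma|s_k+\lambda|=|e^{ik\omega}-(1-\gamma\lambda)|$, with $1-\gamma\lambda\ge0$. Hence
$$|s_k+\lambda|\ \text{ is non-decreasing in }k\in[0,P/2]\text{ and is at least }\lambda. \tag{9}$$
This gives unique solvability, and also $|s_k|\le2|s_k+\lambda|$. By Parseval's identity, $\langle|\partial X|^2\rangle\le4\|G\|^2$. Therefore
$$\|\tilde X\|\le\sum_{t=1}^P|X_{t+1}-X_t|\le2\gamma P\|G\|=4\pi\|G\|/\nu. \qquad\square$$

**Definition C.2 (Line).** A *line of length $m$* consists of a ReLU node $u$ and linear nodes $p_1,\dots,p_m$, with errors
$$u-\tfrac12p_1,\qquad p_1-b_0,\qquad p_2-\tfrac12p_1,\qquad p_k-p_{k-1}\quad(3\le k\le m),$$
where $b_0$ is a bias. Node $p_k$ lies in layer $k$, and $u$ lies in layer $2$. With $X=(u,p_1,\dots,p_m)$, we write the error vector as $BX-b_0\mathbf 1_{p_1}$, and put $H:=B^\top B$.

The next proposition says that periodic kicks at $u$ produce a sawtooth at $u$ and nearly a sinusoid at $p_m$.

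**Proposition C.3 (Response to periodic kicks).** *There is an absolute constant $m_0\ge6$ with the following property. For $m\ge m_0$, there are a period $P\equiv2\pmod4$ with $\nu\asymp m^{-2}$ and $\nu\le1/100$, a number $\sigma\asymp m^{-2}$, and integers $t_1,t_2$, such that the following holds. Let $d^j_t$ be the indicator of $t\equiv t_j\pmod P$. Let $U^j$ be the periodic solution of*
$$(\partial+H)U^j=-\gamma^{-1}d^j\mathbf 1_u,$$
*and put $q_j:=\tilde U^j_{p_m}/\sigma$. Then:*

1. *$\partial U^j_u\ge cm^{-6}$ at all times $t\not\equiv t_j$;*
2. *$\|\partial(q_1-\cos\omega t)\|\le\nu/100$ and $\|\partial(q_2-\sin\omega t)\|\le\nu/100$;*
3. *$\tilde U^j_{p_{m-1}}=\sigma(1+\partial)q_j$.*

*Proof.* Claim 3 is the last row of the equation for $U^j$.

*The spectrum.* The matrix $H$ is tridiagonal, with off-diagonal entries $-\frac12,-\frac12,-1,\dots,-1$. It satisfies $\det H=1$ and $\|H\|\le4$. Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues, with orthonormal eigenvectors $\phi_n$.

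All entries of $B^{-1}$ lie in $[0,1]$, and those in the column of $p_1$ are at least $\frac12$. Hence $\lambda_1^{-1}\le\operatorname{tr}H^{-1}\le(m+1)^2$, and all entries of $H^{-1}$ are at least $\frac14$. By the Perron–Frobenius theorem, we may take $\phi_1>0$. Then
$$\phi_1(u)=\lambda_1(H^{-1}\phi_1)(u)\ge\lambda_1/4 .$$
The principal submatrix of $H$ on $p_2,\dots,p_{m-1}$ is the discrete Dirichlet Laplacian. Cauchy interlacing therefore gives $\lambda_n\le(\pi n/(m-1))^2$ for $n\le m-2$.

*The period.* Fix an integer $J$ with
$$\sum_{k\ge2}k\,\Big(\frac7{4k}\Big)^J\le\frac1{200}.$$
For large $m$, choose $P\equiv2\pmod4$ with $m^2/(200J^2)\le\gamma P\le m^2/(100J^2)$. Then $\nu\asymp m^{-2}$, $\lambda_J\le\nu/20$ and $\omega\le\nu\le1/100$. Let $U$ be the response to kicks at the times $t\equiv0$. Each $U^j$ will be a time shift of $U$.

*Claim 1.* For $1\le t\le P$,
$$U_t=-(I-\gamma H)^{t-1}\big(I-(I-\gamma H)^P\big)^{-1}\mathbf 1_u .$$
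For $1\le t<P$, it follows that
$$(\partial U_u)_t=\sum_n\frac{\phi_n(u)^2\lambda_n(1-\gamma\lambda_n)^{t-1}}{1-(1-\gamma\lambda_n)^P}\ge\frac{\lambda_1^3}{16}\,e^{-2\gamma P\lambda_1}\ge cm^{-6}.$$

*Claim 2.* By the cofactor formula for a tridiagonal matrix, the $k$-th Fourier coefficient of $U_{p_m}$ is
$$\hat p_k=-\frac1{4\gamma P\det(s_k+H)}.$$
Put $\sigma:=2|\hat p_1|$. By (9) and $\det H=1$,
$$1\le|\det(s_1+H)|=\prod_n|1+s_1/\lambda_n|\le\exp(\nu\operatorname{tr}H^{-1})\le C,$$
so $\sigma\asymp m^{-2}$.

Let $2\le k\le P/2$. By (9), each ratio $|s_1+\lambda_n|/|s_k+\lambda_n|$ is at most $1$. For $n\le J$, it is at most
$$\frac{1+1/20}{2k/\pi-1/20}\le\frac7{4k}.$$
Thus $|\hat p_k|\le(7/(4k))^J|\hat p_1|$. By the choice of $J$, the sequence $\tilde U_{p_m}/\sigma$ is a sinusoid of amplitude $1$ plus a remainder $h$ with $\|\partial h\|\le\nu/200$. An integer time shift brings the phase of the sinusoid within $\omega/2$ of any prescribed value. This phase error contributes at most $\nu\omega/2\le\nu/200$. □

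*Proof of Theorem 4.1.* By enlarging $C_\rho$, we may assume $L>m_0$. Take $m=L-1$ in the layered case, and $m=m_0$ if skip connections are allowed. In both cases, it suffices to treat $\gamma\ge C_\rho m^{10}\rho^{-L}$.

We use the objects of Proposition C.3, and put
$$\eta:=c_\rho m^{-2},\qquad K:=\frac1{\sigma\eta}.$$
The constant $c_\rho$ is chosen so that $2\eta\le\min\{1,\rho-1\}$, and so that it is below finitely many absolute constants that arise in the proof. Afterwards, we choose $C_\rho$ so large that
$$\tfrac15\rho^{L-5}\eta^2\nu\ge1+2K/\gamma . \tag{10}$$
This is possible because, for fixed $\rho$, the product $\eta^2\nu$ has order $m^{-6}$ and $K$ has order $m^4$. Finally, set
$$w_{\min}:=\frac{K}{\gamma\,(2\rho^{L-5}\eta^2\nu+1)},\qquad\mu:=\min\{\eta\nu,\ \tfrac12\gamma\eta\,w_{\min}\}.$$

**Step 1: the network.** Take two lines $X^j=(u^j,p^j_1,\dots,p^j_m)$, with biases $b_1$ and $b_2$. Add linear nodes $Z=(z_1,\dots,z_{L-2})$, with $z_k$ in layer $k$, whose errors are
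$$z_1-b_3,\qquad z_2-z_1,\qquad z_3-\tfrac12z_2-w_1f(u^1)-w_2f(u^2),\qquad z_k-\rho z_{k-1}\quad(k\ge4).$$
Write these errors as
$$\varepsilon_Z=B_zZ-b_3\mathbf 1_{z_1}-\big(w_1f(u^1)+w_2f(u^2)\big)\mathbf 1_{z_3}.$$
The matrix $H_z:=B_z^\top B_z$ has its spectrum in $(0,(1+\rho)^2]$.

Add a ReLU node $v$ in layer $L-1$ and a linear node $y$ in layer $L$, with errors
$$\varepsilon_v=v-\eta\,(p^1_{m-1}+a\,p^2_{m-1}+z_{L-2}),\qquad\varepsilon_y=y-\eta\,(f(v)+p^2_m). \tag{11}$$
The parameters $|a|\le1$, $0<w_j\le\frac12$ and $b_1,b_2,b_3$ are chosen below. For $m=L-1$, only consecutive layers are connected.

The connections split into groups that have pairwise disjoint sources and pairwise disjoint targets:

- $p^j_1\to\{u^j,p^j_2\}$, $\{z_2,u^1,u^2\}\to z_3$ and $\{v,p^2_m\}\to y$, each of norm at most $1$;
- $\{p^1_{m-1},p^2_{m-1},z_{L-2}\}\to\{p^1_m,p^2_m,v\}$, of norm at most $1+2\eta$;
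- single connections of weight $1$ or $\rho$.

Hence $\|W\|\le\rho$.

Put $G^1:=\eta\varepsilon_v\mathbf 1_{p_{m-1}}$ and $G^2:=\eta a\varepsilon_v\mathbf 1_{p_{m-1}}+\eta\varepsilon_y\mathbf 1_{p_m}$. Then the iteration (2) reads
$$\begin{aligned}
(\partial+H)X^j&=b_j\mathbf 1_{p_1}+f'(u^j)\,w_j\,\varepsilon_{z_3}\mathbf 1_u+G^j,\\
\partial Z&=-B_z^\top\varepsilon_Z+\eta\varepsilon_v\mathbf 1_{z_{L-2}},\\
\partial v&=-\varepsilon_v+\eta f'(v)\varepsilon_y,\\
\partial y&=-\varepsilon_y .
\end{aligned} \tag{12}$$
We construct periodic candidates for the values and the errors, and then check that they are consistent.

**Step 2: the rectifying node.** Let $\mathcal K$ be the compact convex set of pairs $(g,h)$ of real $P$-periodic sequences with $\|g\|,\|h\|\le\nu/200$. Fix such a pair.

Let $\xi:=q_1-\cos\omega t+Sg$, and extend $\xi$ and $q_2$ to real $t$ by linear interpolation. By Proposition C.3, $\xi$ is $(\omega/50)$-Lipschitz and $q_2$ is $(1.01\,\omega)$-Lipschitz. From $-P/4$ to $P/4$, the function $\xi$ changes by at most $\pi/50$, while $q_2$ increases by at least $2\cos(\omega/2)-\pi/100\ge1$.

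Hence there are unique numbers $a,a_0$, depending continuously on $g$, such that $\xi+aq_2+a_0$ vanishes at $\pm P/4$. We have $|a|\le1/10$, so this function is $(\omega/8)$-Lipschitz. Define
$$v:=q_1+aq_2+a_0+Sg=\cos\omega t+(\xi+aq_2+a_0).$$
Since $|\cos\omega t|\ge\frac{2\omega}\pi\operatorname{dist}(t,\pm P/4+P\mathbb Z)$, we get $|v_t-\cos\omega t|\le\frac12|\cos\omega t|$. As $P/4$ is a half-integer, $v_t$ is never zero. Moreover, $f'(v_t)=d_t$, where $d_t$ is the indicator of $\cos\omega t>0$.

Next, define
$$\varepsilon_y:=-\partial S(q_2+h),\qquad\varepsilon_v:=-\partial v+\eta\,d\,\varepsilon_y .$$
We have
$$\varepsilon_y+\nu\cos\omega t=-S\partial(q_2-\sin\omega t)-S(\partial\sin\omega t-\nu\cos\omega t)+\nu S\partial\cos\omega t-\partial Sh .$$
The four terms have norms at most $\nu/100$, $\nu\omega/2$, $\nu^2$ and $\nu/100$, so their sum has norm at most $\nu/25$. Since $P$ is even, $\langle d\cos\omega t\rangle=\frac12\langle|\cos\omega t|\rangle\ge\frac14$. Consequently,
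$$-2\nu\le\langle d\,\varepsilon_y\rangle\le-\nu/5,\qquad\|\varepsilon_y\|,\|\varepsilon_v\|\le3\nu,\qquad\|v\|\le2 . \tag{13}$$

**Step 3: a fixed point.** Let $Y^1,Y^2,Y^3$ be the periodic solutions of
$$(\partial+H)Y^j=G^j\quad(j=1,2),\qquad(\partial+H_z)Y^3=\mu(d^1+d^2)B_z^\top\mathbf 1_{z_3}+\eta\varepsilon_v\mathbf 1_{z_{L-2}} .$$
All right-hand sides have norm at most $C\eta\nu$. By Proposition C.1,
$$\|\tilde Y^j\|\le C\eta\qquad(j=1,2,3). \tag{14}$$
Consider the continuous map
$$(g,h)\mapsto\Big(\eta\big(\tilde Y^1_{p_{m-1}}+a\tilde Y^2_{p_{m-1}}+\tilde Y^3_{z_{L-2}}+d\,\varepsilon_y\big),\ \ \eta\big(f(v)+\tilde Y^2_{p_m}\big)\Big). \tag{15}$$
Both components have norm at most $C\eta$, which is at most $\nu/200$ when $c_\rho$ is small. So the map sends $\mathcal K$ to itself, and Brouwer's theorem gives a fixed point. From now on, $(g,h)$ is this fixed point.

**Step 4: the amplified error.** Define $\varepsilon_Z:=B_zY^3-\mu(d^1+d^2)\mathbf 1_{z_3}$. Then
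$$\partial Y^3=-B_z^\top\varepsilon_Z+\eta\varepsilon_v\mathbf 1_{z_{L-2}} .$$
Taking means and solving backwards from $z_{L-2}$ gives
$$\langle\varepsilon_{z_3}\rangle=\rho^{L-5}\eta\,\langle\varepsilon_v\rangle=\rho^{L-5}\eta^2\langle d\,\varepsilon_y\rangle .$$
By (14), $\|\tilde\varepsilon_{z_3}\|\le C\eta\le1$. Set
$$w_j:=-\frac{K}{\gamma\,(\varepsilon_{z_3})_{t_j}} .$$
By (10) and (13), $w_{\min}\le w_j\le\frac12$.

**Step 5: the lines.** Define
$$X^j:=KU^j+Y^j+b_jB^{-1}\mathbf 1_{p_1}.$$
The last term shifts $u^j$ by $b_j/2$. Choose $b_j$ so that $u^j_{t_j}=\mu/w_j$, a number in $(0,\gamma\eta/2]$.

Since $G^j$ has no $u$-component, $\partial Y^j_u=-(H\tilde Y^j)_u$, which has norm at most $C\eta$. By Proposition C.3, at all times $t\not\equiv t_j$,
$$\partial u^j\ge cKm^{-6}-C\eta\ge\eta\,(c\,c_\rho^{-2}-C)\ge\eta,$$
provided that $c_\rho$ is small. Going backwards from time $t_j$, we find that $u^j_t<0$ for $t_j-P<t<t_j$. Therefore
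$$f'(u^j)=d^j,\qquad w_jf(u^j)=\mu d^j,\qquad f'(u^j)\,w_j\,\varepsilon_{z_3}=-K\gamma^{-1}d^j .$$
Since $HB^{-1}\mathbf 1_{p_1}=\mathbf 1_{p_1}$, the first equation of (12) holds.

**Step 6: consistency.** Define $Z:=Y^3+b_3B_z^{-1}\mathbf 1_{z_1}$. By Step 5, for every $b_3$, the errors of these nodes are the $\varepsilon_Z$ of Step 4. So the second equation of (12) holds. The third holds by the definition of $\varepsilon_v$.

By the fixed-point property (15),
$$v-\varepsilon_v=(1+\partial)v-\eta d\varepsilon_y=(1+\partial)(q_1+aq_2)+a_0+\eta\big(\tilde Y^1_{p_{m-1}}+a\tilde Y^2_{p_{m-1}}+\tilde Y^3_{z_{L-2}}\big).$$
By claim 3 of Proposition C.3 and $\eta K\sigma=1$, this differs from $\eta(p^1_{m-1}+ap^2_{m-1}+z_{L-2})$ by a constant. The bias $b_3$ shifts $z_{L-2}$ by $b_3\rho^{L-5}/2$, so we can choose it to make this constant zero. This gives the first identity in (11).

Define $y$ by the second identity in (11). Using (15) once more,
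$$y=\varepsilon_y+q_2+h+\text{const}=S(q_2+h)+\text{const}.$$
Hence $\partial y=-\varepsilon_y$, which is the last equation of (12). We have constructed a periodic orbit. By (13), $y$ is not constant.

**Step 7: removing the linear nodes.** Add a separate chain of linear nodes, one in each layer, with unit weights and a first-layer bias $\Theta>0$. Let all of them rest at the value $\Theta$, so that their errors vanish. Each layer now has at most six nodes.

In each layer, choose an orthogonal transformation of the linear nodes that sends the unit vector of the new node to a vector with positive entries. Let $O$ be the direct sum of these transformations and of the identity on the ReLU nodes. Then $O$ commutes with the activation and with $D(x)=D(Ox)$. Hence $(Ox_t)$ is an orbit of the PCN with weights $OWO^\top$ and bias $Ob$. This preserves $\|W\|$, and it does not change which layers are connected.

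For large $\Theta$, all linear nodes are positive along this orbit, so we may replace their activation by ReLU. Finally, $Ob$ is non-zero and supported on the first layer. It is realized by a single input $s=|Ob|$ with the weight column $Ob/|Ob|$, which has norm $1$. □

## D. A Theorem from Real Analysis

We use the classical weak-type Hardy–Littlewood inequality in the following form.

**Theorem D.1 (Maximal inequality).** *Let $f':\mathbb R\to\mathbb R$ have total variation at most $V$. Let $M(\xi)$ be the supremum of $\operatorname{Var}(f';I)/|I|$ over all bounded open intervals $I$ containing $\xi$. Then $|\{M>\lambda\}|\le2V/\lambda$ for all $\lambda>0$. Moreover, whenever $M(\xi)<\infty$,*
$$|f'(x)-f'(\xi)|\le M(\xi)\,|x-\xi|\qquad\text{for every }x\in\mathbb R .$$

*Proof.* The set $\{M>\lambda\}$ is the union of the bounded open intervals with $\operatorname{Var}(f';I)>\lambda|I|$. Any compact subset is covered by finitely many of them. A minimal subcover splits into two families of pairwise disjoint intervals, and each family has total length at most $V/\lambda$. This proves the first claim. For the second, let $I$ shrink to the closed interval with endpoints $x$ and $\xi$. □
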